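# The Minimum Bitrate of Neuromorphic Encoding for Stable Gauss–Markov Processes, up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an encoder that tracks a stable continuous-time Gauss–Markov process with nondegenerate noise by sending a possibly empty binary string every $\tau$ seconds. Cuvelier, Ogden and Tanaka gave a lower bound on the bitrate needed to meet a mean-square distortion target. Their bound vanishes as $\tau\to0$. We prove a computable lower bound that is never smaller, and we construct codes that attain it within an absolute constant factor at the same distortion. This holds for every target strictly between the distortion of exact $\tau$-periodic sampling and the stationary variance. The factor is explicit but large, and it does not depend on the dimension, the dynamics, the target or $\tau$. For a fixed source and target, the new bound stays away from zero as $\tau\to0$.

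## I. Introduction

An event-based sensor transmits only when it has something to report. Its silence costs nothing, and the receiver learns from the time of a packet as well as from its content. A bitrate constraint limits such a sensor in two ways. It limits how often the sensor can speak, and, on a clock of finite resolution, it limits how much the sensor can say.

Cuvelier, Ogden and Tanaka [1] posed the resulting rate-distortion problem for vector continuous-time (CT) Gauss–Markov sources. Their lower bound uses the second limitation only. As the clock period $\tau$ shrinks, the time of one packet carries more and more information, and the bound tends to zero. They left the search for tighter bounds open.

In this work we treat the two limitations together. For the sources of [1], which are stable and have nondegenerate noise, this determines the minimum bitrate up to an absolute constant.

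### A. Related work

Åström and Bernhardsson [2] showed that threshold sampling of a scalar diffusion outperforms periodic sampling. Guo and Kostina [3] proved, under regularity assumptions, that thresholds with one-bit packets are optimal for a class of scalar Markov processes when time stamps are exact. For vector sources with real-valued packets, optimal triggers are known for integrator dynamics when the receiver draws no inference from silence [4], [5], [6]. General dynamics lead to a free boundary problem [6]. None of these models has a finite clock. Free symbols and timing information have also been studied for stabilization [7], [8].

A second line of work bounds the bitrate by an information rate. The discrete-time (DT) causal rate-distortion function of a Gauss–Markov source is given by a log-determinant program [9]. Related bounds cover control and non-prefix codes [10], and more recently several sensors and side information [11], [12]. The work closest to ours is [1], which combines [9] with an entropy bound for non-prefix codes [13]. We know of no earlier bound for the problem of [1] that is tight within a constant factor for all sources and clock periods.

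We borrow two main tools. The first is the time-varying Adamyan–Arov–Krein theorem of Dewilde and van der Veen [14], for which we include a short proof by the indefinite-metric method of Ball and Helton [15]. The second is the Poisson functional representation [16], [17]. We also use pulse-position modulation, sign quantization, single-threshold stopping rules, and the doubly exponential scales familiar from chaining.

### B. Our contributions

Under the assumptions of Section II, we make three contributions.

1. We prove a lower bound for all causal encoders and for decoders that make full use of silence. It is at least as large as both bounds of [1] and does not vanish as $\tau\to0$. It is computed from finitely many convex programs and eigenvalue problems.
2. We construct codes that meet the same distortion target with a bitrate at most an absolute constant times this bound.
3. We show that the two limitations cannot be treated separately. For a family of $n$-dimensional sources, with suitable clock periods, the minimum bitrate is $\Omega(\sqrt n)$. On this family the bounds of [1] stay bounded, and so does every bound that remains valid for real-valued packets.

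### C. Notation

We write $\log$ for the base-2 logarithm and $\ell(a)$ for the length of a binary string $a$. Entropy is denoted by $\mathbb H$, and is differential entropy for continuous variables. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros. The relation $\asymp$ means equality up to absolute constant factors.

Let $\|C\|_{(m)}^2$ be the sum of the $m$ largest squared singular values of $C$. Then $\|\cdot\|_{(m)}$ is a norm that does not increase on passing to a submatrix. Its square is subadditive when the rows, or the columns, are split into two groups.

## II. System Model and Problem Formulation

We use the model of [1]. The source is the $\mathbb R^n$-valued process
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad x_0\sim\mathcal N(0,\Sigma_0),$$
where $w$ is a standard Brownian motion, $A$ is Hurwitz, $BB^\top\succ0$ and $\Sigma_0\succ0$. Write $x(k)=x_{k\tau}$.

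In slot $k$, the encoder draws a finite binary string $a(k)$, possibly empty, from a kernel that depends on $x(0),\dots,x(k)$ and on the earlier strings. Let $\mathcal G_k=\sigma(a(0),\dots,a(k))$. The decoder outputs $\hat x_t=\mathbb E[x_t\mid\mathcal G_{\lfloor t/\tau\rfloor}]$. The minimum bitrate is
$$\mathcal L^*(D,\tau)=\inf\Big\{\limsup_{K\to\infty}\frac1{K\tau}\sum_{k<K}\mathbb E\,\ell(a(k))\ :\ \limsup_{K\to\infty}\frac1{K\tau}\int_0^{K\tau}\mathbb E|x_t-\hat x_t|^2dt\le D\Big\},$$
where the infimum is over encoders.

Put $A_t=e^{At}$ and
$$W_t=\int_0^tA_sBB^\top A_s^\top ds,\qquad Q_t=\int_0^tA_s^\top A_s\,ds,\qquad \Pi_t(P)=A_tPA_t^\top+W_t.$$
Suppose an estimate $\hat x(k)$ formed in slot $k$ is extrapolated as $A_{t-k\tau}\hat x(k)$, as the conditional mean is. With $e(k)=x(k)-\hat x(k)$ and $b_\tau=\int_0^\tau\operatorname{Tr}W_t\,dt$, we then have
$$\int_{k\tau}^{(k+1)\tau}\mathbb E|x_t-\hat x_t|^2dt=\mathbb E|Q_\tau^{1/2}e(k)|^2+b_\tau.\tag{1}$$
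No target below $b_\tau/\tau$ can be met, and silence meets every target from $\operatorname{Tr}W_\infty$ upward. We therefore assume
$$b_\tau/\tau<D<\operatorname{Tr}W_\infty.\tag{2}$$

To state the bounds of [1], define
$$\mathcal P_h=\{P\succ0:P\preceq\Pi_h(P)\},\qquad r_h(P)=\frac12\log\frac{\det\Pi_h(P)}{\det P}.$$
The DT causal rate-distortion function is
$$R(D,\tau)=\inf\Big\{r_\tau(P):P\in\mathcal P_\tau,\ \frac1\tau\int_0^\tau\operatorname{Tr}\Pi_t(P)\,dt\le D\Big\}.\tag{3}$$
The function $\theta(y)=y+(1+y)\log(1+y)-y\log y$ is increasing and concave, and every random binary string satisfies $\mathbb H(a)\le\theta(\mathbb E\,\ell(a))$ [13]. By [1, Theorem 2 and Lemma 5],
$$\mathcal L^*(D,\tau)\ \ge\ \mathcal L_0(D,\tau):=\frac1\tau\theta^{-1}\big(R(D,\tau)\big)\ \ge\ \frac1\tau\theta^{-1}\big(\tau\mathcal I^c(D)\big),\tag{4}$$
where the CT information-distortion function $\mathcal I^c(D)$ is finite and independent of $\tau$. The outer inequality is the main theorem of [1]. Its right side vanishes as $\tau\to0$ because $\theta^{-1}(y)=o(y)$.

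## III. Main Results

Our bound rests on an estimate of the distortion that can be reached with about one bit every $h$ seconds. Call $h$ *admissible* if $h=2^{m-1}\tau$ for an integer $m\ge1$. The position and value of a one-bit packet in an interval of length $h$ then carry $m$ bits.

These $m$ bits can describe a periodic sample, which reaches the decoder one period late. The associated distortion is
$$\mathcal D_{\rm per}(h)=\inf\Big\{\frac1h\int_h^{2h}\operatorname{Tr}\Pi_t(P)\,dt\ :\ P\in\mathcal P_h,\ r_h(P)\le m\Big\}.\tag{5}$$
Like (3), this is a convex log-determinant program [9].

An encoder can also report the $m$ most important components of the noise that entered after the sample. Or it can wait for a moment at which that noise is unusually large. We will show that the savings from these two options are measured by
$$G_1(h)=\sum_{i=1}^m\lambda_i(W_hQ_h),\qquad G_2(h)=\sum_{j=0}^{m-1}\lambda_1\big(W_{2^{-j}h}Q_{2^{-j}h}\big).$$
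Set $G=G_1+G_2$ and
$$\mathcal D(h)=\mathcal D_{\rm per}(h)-2^{-10}\,\frac{G(h)}h.\tag{6}$$

**Lemma 1.** *There is a finite $\bar h$, depending only on $A$, $B$ and $D$, such that $\mathcal D(h)>D$ for every $\tau$ and every admissible $h>\bar h$.*

Let $h^*=h^*(D,\tau)$ be the largest admissible $h$ with $\mathcal D(h)\le D$, and put $h^*=\tau$ if there is none. By Lemma 1, finding $h^*$ requires only finitely many instances of (5).

**Theorem 1.** *Let $A$ be Hurwitz, $BB^\top\succ0$ and $\Sigma_0\succ0$. In every dimension, and for all $\tau>0$ and $D$ satisfying (2),*
$$\max\Big\{\mathcal L_0(D,\tau),\ \frac{2^{-29}}{h^*}\Big\}\ \le\ \mathcal L^*(D,\tau)\ \le\ 2^8\max\Big\{\mathcal L_0(D,\tau),\ \frac1{h^*}\Big\}.\tag{7}$$
*In particular, the lower bound is at least $2^{-29}/\bar h$ for all such $\tau\le\bar h$.*

Lemma 1 and Theorem 1 are proven in Section IV. The theorem combines a converse (Theorem 2) and an achievability result (Theorem 3), both stated in terms of the same function $\mathcal D$.

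## IV. Derivation of the Main Result

Fix an admissible $h=N\tau$, with $N=2^{m-1}$. The samples obey $x(k)=A_\tau x(k-1)+W_\tau^{1/2}\xi(k)$. The $\xi(k)$ are independent standard Gaussian vectors, and the encoder knows $\xi(k)$ in slot $k$. Put
$$\Gamma_j=Q_\tau^{1/2}A_{j\tau}W_\tau^{1/2},\qquad H_s=[\Gamma_{p+q}]_{0\le p,q<s}.$$
The block Hankel matrix $H_s$ is the product of an observability matrix with Gramian $Q_{s\tau}$ and a controllability matrix with Gramian $W_{s\tau}$. Its nonzero squared singular values are therefore the eigenvalues of $W_{s\tau}Q_{s\tau}$. Hence
$$G_1=\|H_N\|_{(m)}^2,\qquad G_2=\sum_{j=1}^m\|H_{2^{m-j}}\|^2.$$
Let $J=\lfloor\log m\rfloor$ and $s_i=2^{m-2^i}$ for $0\le i\le J$, so that $s_0=N$. Since $\|H_s\|$ is nondecreasing in $s$, Cauchy condensation gives
$$G_2\le\sum_{i=0}^J2^i\|H_{s_i}\|^2\le2G_2.\tag{8}$$

The *frame* with origin $k$ consists of the slots $k+1,\dots,k+2N-1$, which we renumber $1,\dots,2N-1$. Its *fresh noise* is $\xi=(\xi(k+v))_{v=1}^{2N-1}$. We charge a frame only for the errors in its slots $N,\dots,2N-1$. Stacking these slots gives
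$$\big(Q_\tau^{1/2}x(k+u)\big)_{u=N}^{2N-1}=Ox(k)+T\xi.$$
Here $O$ has block rows $O_u=Q_\tau^{1/2}A_{u\tau}$. The blocks of $T$ are $T_{uv}=\Gamma_{u-v}$ for $v\le u$ and zero otherwise. Integrating slot by slot, we obtain
$$\int_h^{2h}\operatorname{Tr}\Pi_t(P)\,dt=\operatorname{Tr}(OPO^\top)+\|T\|_F^2+Nb_\tau.\tag{9}$$

### A. Reduction to the fresh noise

In this subsection and the next, fix an encoder with distortion at most $D$ and bitrate less than $2^{-28}/h$. Put $\rho=2^{-28}/N$. Since $\theta(y)\le y(\log(1/y)+4)$ for $y\le1$,
$$N\theta(\rho)\le2^{-28}(m+31)\le2^{-23}m.\tag{10}$$
Let the origin $k_0$ be uniform on $\{0,\dots,K-1\}$ and independent of everything else. We take $K$ large enough that
$$\mathbb E\,\ell(a(k_0+v))\le\rho\qquad(1\le v\le2N).\tag{11}$$

Let $e=e(k_0)$. Let $\tilde e$ be the smoothing error $x(k)-\mathbb E[x(k)\mid\mathcal G_{k+2N}]$, evaluated at $k=k_0$. Their covariances are denoted by $X_K$ and $S_K$. The first lemma applies the telescoping entropy argument of causal rate-distortion theory to both errors.

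**Lemma 2.** *Along a subsequence, $X_K\to X$ and $S_K\to S$, where $X\succeq S\succ0$, $X\in\mathcal P_h$, and*
$$r_h(X)\le N\theta(\rho),\qquad \frac12\log\frac{\det X}{\det S}\le2N\theta(\rho).$$

*Proof.* For $s\in\{N,2N\}$, average over $k<K$ the error covariance of the pair $(x(k),x(k+s))$ given $\mathcal G_{k+s}$. All covariances are bounded because $A$ is Hurwitz. Along a common subsequence the averages therefore converge, to matrices $Z_s$.

The lower right block of each $Z_s$ is $X=\lim X_K$, and the upper left block of $Z_{2N}$ is $S=\lim S_K$. Conditioning only on $\mathcal G_k$ increases the error covariance, so
$$Z_s\preceq\bar Z_s:=\begin{bmatrix}X&XA_{s\tau}^\top\\A_{s\tau}X&\Pi_{s\tau}(X)\end{bmatrix}.\tag{12}$$
In particular, $S\preceq X\preceq\Pi_h(X)$.

The entropies $\eta_k=\mathbb H(x(k)\mid\mathcal G_k)$ are bounded above. They are finite because the packets have finite entropy. Given $\mathcal G_k$, the pair has entropy $\eta_k+\frac12\log\det(2\pi \mathrm e\,W_{s\tau})$. Revealing $s$ more packets lowers this by at most their entropy. Thus
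$$\mathbb H\big(x(k)\mid x(k+s),\mathcal G_{k+s}\big)\ge\eta_k-\eta_{k+s}+\frac12\log\det(2\pi \mathrm e\,W_{s\tau})-\sum_{j=1}^s\mathbb H(a(k+j)).$$
For any fixed $n\times n$ matrix $C$, the left side is at most the entropy of a Gaussian with the error covariance of $x(k)-Cx(k+s)$ given $\mathcal G_{k+s}$.

Average over $k<K$. The sum $\sum_{k<K}(\eta_k-\eta_{k+s})$ is bounded below uniformly in $K$. By (11) and the concavity of $\log\det$ and $\theta$, the limit satisfies
$$\det\big([I,-C]\,Z_s\,[I,-C]^\top\big)\ge2^{-2s\theta(\rho)}\det W_{s\tau}.$$
Taking $C=0$ and $s=2N$ shows that $S\succ0$. Taking the $C$ that yields the Schur complement of $X$ in $Z_s$ gives
$$\det Z_s/\det X\ge2^{-2s\theta(\rho)}\det W_{s\tau}.\tag{13}$$

Schur complements are monotone, so (12) implies
$$\frac{\det Z_N}{\det X}\le\frac{\det\bar Z_N}{\det\Pi_h(X)}=\frac{\det X\det W_h}{\det\Pi_h(X)}.$$
With (13), this bounds $r_h(X)$.

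The change of variables $(y,z)\mapsto(y,z-A_{2h}y)$ has determinant one. By (12), it turns $Z_{2N}$ into a matrix whose diagonal blocks are $S$ and a matrix at most $W_{2h}$. Fischer's inequality gives $\det Z_{2N}\le\det S\det W_{2h}$, and (13) gives the last claim. ∎

Next consider a better informed decoder, which knows the source exactly up to the origin. Let $\mathcal H_v$ be generated by $k_0$, the samples $x(0),\dots,x(k_0)$, and the packets $a(0),\dots,a(k_0+v)$. Let $\xi$ be the fresh noise of the frame with origin $k_0$, and set
$$M_v=\mathbb E[\xi\mid\mathcal H_v].$$
This is a martingale with $M_0=0$. By causality, the blocks of $M_v$ with index above $v$ vanish. For a matrix $V$ with the shape of $T$ and block rows $V_u$, define
$$\Phi(V)=\sum_{u=N}^{2N-1}\mathbb E|V_uM_u|^2.$$
Thus $\Phi(T)$ is the part of the energy of $T\xi$ that this decoder recovers causally.

**Lemma 3.** *If $\Phi(T)\le\varphi$ for all large $K$, then $D\ge\mathcal D_{\rm per}(h)-2\varphi/h$.*

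*Proof.* The stacked error $\varepsilon=(Q_\tau^{1/2}e(k_0+u))_{u=N}^{2N-1}$ has the form $Oe+T\xi-c$, where $c_u$ is a function of $k_0$ and the packets up to slot $k_0+u$.

Put $\hat z_u=T_uM_u$ and $y=Oe+\hat z-c$. Each $y_u$ is $\mathcal H_u$-measurable, and hence orthogonal to $T_u\xi-\hat z_u$. Therefore
$$\mathbb E|\varepsilon|^2=\|T\|_F^2-\Phi(T)+\mathbb E|y|^2.$$
The error $\tilde e$ is orthogonal to $c$, and $\mathbb E[\tilde ee^\top]=S_K$. Expanding $\mathbb E|y-O\tilde e|^2\ge0$ gives
$$\mathbb E|y|^2\ge\operatorname{Tr}(OS_KO^\top)+2\mathbb E\langle\hat z,O\tilde e\rangle.$$
Since $\mathbb E[\hat z\mid\mathcal H_0]=0$, we may replace $\tilde e$ in the last term by $\tilde e-S_KX_K^{-1}e$. This vector has covariance $S_K-S_KX_K^{-1}S_K$, so
$$2\mathbb E\langle\hat z,O\tilde e\rangle\ge-\Phi(T)-\operatorname{Tr}\big(O(S_K-S_KX_K^{-1}S_K)O^\top\big).$$
By (1), $\limsup_K\mathbb E|\varepsilon|^2+Nb_\tau\le hD$. Combine the three displays, pass to the subsequence of Lemma 2, and use (9). With $P_0=SX^{-1}S$, the result is
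$$hD\ge\int_h^{2h}\operatorname{Tr}\Pi_t(P_0)\,dt-2\varphi.$$

It remains to find $P\preceq P_0$ that is feasible in (5). We have $P_0\preceq X\preceq\Pi_h(X)$, so $\Lambda=P_0^{-1}-\Pi_h(X)^{-1}\succeq0$. The map $P\mapsto(\Pi_h(P)^{-1}+\Lambda)^{-1}$ is monotone and sends $P_0$ to a matrix at most $P_0$. Its iterates from $P_0$ decrease and stay above $(W_h^{-1}+\Lambda)^{-1}$.

Their limit $P\preceq P_0$ is a fixed point, so $P\in\mathcal P_h$. Moreover,
$$r_h(P)=\frac12\log\det\big(I+\Pi_h(P)\Lambda\big)\le\frac12\log\det\big(I+\Pi_h(X)\Lambda\big)=r_h(X)+\log\frac{\det X}{\det S}.$$
By Lemma 2 and (10), this is at most $5N\theta(\rho)\le m$. ∎

### B. Bounding the recovered noise

The two limitations on the encoder now become two constraints on the martingale $M$. We put $M_v=0$ for $v<0$.

**Lemma 4.** *We have*
$$\mathbb E|M_{2N-1}|^2\le3N\theta(\rho).\tag{14}$$
*For every matrix $C$, every $1\le t<2N$ and every $1\le d\le N$,*
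$$\frac1d\,\mathbb E|C(M_t-M_{t-d})|^2\le\rho\Big(6\|C\|_F^2+12\|C\|^2\log\frac1{2\rho d}\Big).\tag{15}$$

*Proof.* A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ nats from the standard Gaussian. Hence $\mathbb E|M_{2N-1}|^2$ is at most $2\ln2$ times the mutual information, in bits, between $\xi$ and $\mathcal H_{2N-1}$. As $\xi$ is independent of $\mathcal H_0$, this information is at most $\sum_{v=1}^{2N-1}\mathbb H(a(k_0+v))\le2N\theta(\rho)$. This proves (14).

For (15), assume $C\ne0$ and let $t'=\max(t-d,0)$. Let $\mathcal E$ be the event that some packet in the frame slots $t'+1,\dots,t$ is nonempty, and let $q=\mathbb P(\mathcal E\mid\mathcal H_{t'})$. By (11), $\mathbb P(\mathcal E)\le\rho d$.

On $\mathcal E^c$, the vector $y=CM_t$ equals an $\mathcal H_{t'}$-measurable vector $y_0$. The conditional mean $CM_{t'}$ is at least as good an estimate of $y$ as $(1-q)y_0$. Consequently,
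$$\begin{aligned}\mathbb E\big[|y-CM_{t'}|^2\mid\mathcal H_{t'}\big]&\le(1-q)q^2|y_0|^2+2\mathbb E\big[|y|^2\mathbf 1_{\mathcal E}\mid\mathcal H_{t'}\big]+2q(1-q)^2|y_0|^2\\&\le2\mathbb E\big[\omega|y|^2\mid\mathcal H_{t'}\big],\end{aligned}$$
where $\omega=\mathbf 1_{\mathcal E}+q\mathbf 1_{\mathcal E^c}$.

The weight $\omega$ is $\mathcal H_t$-measurable, lies in $[0,1]$, and has mean $\bar\omega\le2\rho d$. If $\bar\omega=0$ there is nothing to prove. Jensen's inequality gives $\mathbb E[\omega|y|^2]\le\mathbb E[\omega|C\xi|^2]$.

Let $Y=|C\xi|^2/(4\|C\|^2)$. Diagonalizing $C^\top C$ and using $-\ln(1-z/2)\le z\ln2$ on $[0,1]$, we get
$$\ln\mathbb E\exp Y\le\frac{\ln2}2\,\frac{\|C\|_F^2}{\|C\|^2}.$$
Jensen's inequality under the density $\omega/\bar\omega$ gives $\mathbb E[\omega Y]\le\bar\omega\ln(\mathbb E\exp Y/\bar\omega)$. Hence
$$2\mathbb E[\omega|C\xi|^2]\le2\bar\omega\ln2\,\Big(2\|C\|_F^2+4\|C\|^2\log\frac1{\bar\omega}\Big).$$
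The right side increases with $\bar\omega$ on $(0,2\rho d]$, and (15) follows. ∎

Inequality (14) is effective for matrices of small operator norm, and (15) for matrices of small Frobenius norm. We therefore split $T$ into two parts. For a matrix $V$ with the shape of $T$, let the *corner* $V^{(t)}$ be the submatrix of blocks $(u,v)$ with $v\le t\le u$, where $1\le t<2N$. When a submatrix acts on a full-length vector, we pad it with zeros. The next lemma is a finite form of the theorem of [14].

**Lemma 5.** *Suppose every corner of $T$ has at most $m$ singular values larger than $\gamma$. Then $T=U+V$, where $\|U\|\le\gamma$ and every corner of $V$ has rank at most $m$.*

*Proof.* By compactness, it suffices to obtain $\|U\|\le\gamma'$ for each $\gamma'>\gamma$. Equip the space of input-output pairs $(y,z)$ with the quadratic form $\gamma'^2|y|^2-|z|^2$. The subspaces
$$\mathcal M_t=\{(y,z):\ y_v=0\text{ for }v>t,\quad z_u=(Ty)_u\text{ for }u\ge t\}$$
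increase with $t$.

The form is positive definite on a subspace of $\mathcal M_t$ of dimension at least $nt-m$. To see this, take $y$ orthogonal to the leading $m$ right singular vectors of $T^{(t)}$, and take $z_u=0$ for $u<t$.

By Sylvester's law of inertia, every positive definite subspace extends to one of maximal dimension. We can thus choose nested positive definite subspaces $\mathcal N_t\subset\mathcal M_t$ with $\dim\mathcal N_t\ge nt-m$. Extend the last of these to a maximal positive definite subspace of the whole space.

This subspace has the dimension of the input space and contains no nonzero pair $(0,z)$. It is therefore the graph of a matrix $U$, and positivity gives $\|U\|\le\gamma'$. For $(y,Uy)\in\mathcal N_t$ we have $(T-U)^{(t)}y=0$. Since the corner has $nt$ columns, its rank is at most $m$. ∎

**Lemma 6.** *For all $K$ satisfying (11), $\Phi(T)\le2^{-11}G$.*

*Proof.* Split the columns of $T^{(t)}$ into those with $v\le N$ and those with $v>N$. Up to column order, each part is a submatrix of $H_N$. Thus $\|T^{(t)}\|_{(m)}^2\le2G_1$, and Lemma 5 applies with $\gamma^2=2G_1/m$. Write $T=U+V$ accordingly.

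Let $\Delta_v=M_v-M_{v-1}$. These increments are orthogonal, and $\Delta_v$ is supported on the first $v$ blocks. By (14) and (10),
$$\Phi(U)=\sum_v\mathbb E|U^{(v)}\Delta_v|^2\le3\gamma^2N\theta(\rho)\le192\cdot2^{-28}G.\tag{16}$$

We turn to $V$. Its corners have rank at most $m$, so
$$\|V^{(t)}\|_F=\|V^{(t)}\|_{(m)}\le\sqrt{2G_1}+\sqrt m\,\gamma=\sqrt{8G_1}.$$
It follows that
$$F:=\sum_t\|V^{(t)}\|_F^2=\sum_{v\le u}(u-v+1)\|V_{uv}\|_F^2\le16NG.\tag{17}$$

We sort the terms of $\Phi(V)=\sum_{v\le u}\mathbb E|V_u\Delta_v|^2$ by the lag $u-v$. Put $d_i=s_{i+1}$ for $i<J$ and $d_J=1$. The intervals $[2d_i-2,\,2s_i-2]$, for $0\le i\le J$, cover all lags. Let $V_{i,t}$ consist of the rows of $V^{(t)}$ with
$$d_i-1\le u-t\le2s_i-2.$$
If $u-v$ lies in the $i$th interval, then row $u$ belongs to $V_{i,t}$ for each of the $d_i$ values $t=v,\dots,v+d_i-1$. Hence
$$\Phi(V)\le\sum_{i=0}^J\sum_t\frac1{d_i}\mathbb E|V_{i,t}(M_t-M_{t-d_i})|^2.$$

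For fixed $t$, a row belongs to at most two of the $V_{i,t}$, because $2s_{i+2}\le s_{i+1}$. Also $d_i\ge2^{m-2^{i+1}}$, so $\log(1/(2\rho d_i))\le26+2^{i+1}\le28\cdot2^i$. By (15),
$$\Phi(V)\le\rho\Big(12F+336\sum_{i=0}^J2^i\sum_t\|V_{i,t}\|^2\Big).\tag{18}$$

The term $i=0$ of the double sum is at most $F$. For $i\ge1$, split the columns of $V_{i,t}$ into the recent ones, with $v>t-s_{i-1}$, and the old ones.

Since $2s_i\le s_{i-1}$, the blocks of $T$ in the recent part form a submatrix of $H_{s_{i-1}}$. The recent part of $V_{i,t}$ therefore has squared norm at most $2\|H_{s_{i-1}}\|^2+2\gamma^2$. By (8), the recent parts contribute at most
$$2N(8G_2+4m\gamma^2)=16NG$$
to the double sum.

A block in an old part has $u-v\ge s_{i-1}$, and for fixed $i$ it occurs for at most $2s_i$ values of $t$. Bound the operator norm by the Frobenius norm and use (17). The old parts contribute at most
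$$\sum_{i=1}^J2^i\,\frac{2s_i}{s_{i-1}}F\le F\sum_{i\ge1}2^{\,i+1-2^{i-1}}\le6F.$$

The double sum is thus at most $7F+16NG\le128NG$, and (18) gives $\Phi(V)\le43200\cdot2^{-28}G$. Together with (16),
$$\Phi(T)\le2\Phi(U)+2\Phi(V)\le86784\cdot2^{-28}G\le2^{-11}G.\qquad∎$$

**Theorem 2.** *If $h$ is admissible and $D<\mathcal D(h)$, then $\mathcal L^*(D,\tau)\ge2^{-28}/h$.*

*Proof.* Otherwise some encoder meets the target with bitrate below $2^{-28}/h$. Lemmas 3 and 6 then give $D\ge\mathcal D(h)$, a contradiction. ∎

### C. Achievability

We first allow the encoder and decoder to share randomness, and remove it afterwards. The code has two components, which are constructed in the appendices. The first conveys a Gaussian measurement through timing.

**Lemma 7.** *Let $x$ be Gaussian, and let $y$ be a linear function of $x$ plus independent standard Gaussian noise. Suppose their mutual information is at most $r$ bits. With shared randomness, an encoder that sees $x$ can compute a positive integer $\iota$ from which the decoder generates $y$ with the correct conditional law, and*
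$$\big(\mathbb E\log^2\iota\big)^{1/2}\le r+4.$$
*If $r\le m$, then $\iota$ can be sent within $N$ given consecutive slots using at most $121$ bits on average.*

The second component describes fresh noise. A *refinement* is a causal code for the noise $\xi$ of one frame, with shared randomness independent of $\xi$. It sends at most two bits, within a fixed set of $N$ consecutive slots. In each slot $u\in\{N,\dots,2N-1\}$ it outputs an estimate $\check z_u$ of $T_u\xi$. Its *gain* is
$$\|T\|_F^2-\mathbb E|T\xi-\check z|^2=2\mathbb E\langle T\xi,\check z\rangle-\mathbb E|\check z|^2.$$

**Lemma 8.** *There is a refinement with gain at least $G/868$.*

**Theorem 3.** *If $h$ is admissible and $D\ge\mathcal D(h)$, then $\mathcal L^*(D,\tau)\le2^8/h$. In addition, $\mathcal L^*(D,\tau)\le(R(D,\tau)+4)/\tau$ whenever (2) holds.*

*Proof.* We first construct codes with shared randomness, for the source started at $x(0)=0$, whose distortion is strictly below $D$.

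For the first claim, let $P$ be feasible in (5), and put $\Lambda=P^{-1}-\Pi_h(P)^{-1}\succeq0$. Use frames with origins $k=0,N,2N,\dots$. Both ends run the Kalman filter for the samples at these origins, with sensor matrix $\Lambda^{1/2}$ and standard Gaussian measurement noise. Each innovation is generated by applying Lemma 7, with new shared randomness, to the prediction error.

By induction, the prediction covariance is at most $\Pi_h(P)$ and the posterior covariance is at most $P$. Each measurement therefore carries at most $\frac12\log\det(I+\Pi_h(P)\Lambda)=r_h(P)\le m$ bits. We send its index in slots $1,\dots,N$ of the frame.

In every frame we also run the refinement of Lemma 8, with independent randomness. Within either stream, different frames use disjoint slots. To merge the streams, precede each bit by a bit that names its stream. The bitrate is at most $2(121+2)/h<2^8/h$.

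Let $\bar x$ be the Kalman estimate of $x(k)$. In slot $u\in\{N,\dots,2N-1\}$ of the frame, the decoder outputs $A_{u\tau}\bar x+Q_\tau^{-1/2}\check z_u$. The stacked error is
$$O(x(k)-\bar x)+(T\xi-\check z).$$
The two terms are independent, and the first has mean zero. By (1) and (9), the distortion is at most
$$\frac1h\int_h^{2h}\operatorname{Tr}\Pi_t(P)\,dt-\frac G{868h}.$$
Since $G>0$, this is less than $\mathcal D(h)\le D$ when $P$ is nearly optimal.

For the second claim, let $P$ be nearly optimal in (3). Replace it by $(1-\epsilon)P\in\mathcal P_\tau$. This makes the distortion constraint strict and changes $r_\tau$ arbitrarily little. Run the same Kalman scheme in every slot, without a refinement, and send $\iota$ at once as its binary expansion without the leading one. By Lemma 7, the average cost per slot exceeds $R(D,\tau)+4$ by an arbitrarily small amount at most.

It remains to return to the model of Section II. Truncate either code to an epoch of $K$ slots. Given the shared randomness, its expected length and expected squared error form a point of $\mathbb R^2$. By Carathéodory's theorem, the mean of this point is a convex combination of three of its values. Use the three corresponding deterministic codes in successive epochs, with these asymptotic frequencies.

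In an epoch starting at slot $k$, apply the code to $x_t-A_{t-k\tau}x(k)$. The omitted term has mean zero and is independent of the encoded process. It adds at most $\sup_k\mathbb E|Q_\infty^{1/2}x(k)|^2<\infty$ to the integrated squared error of the epoch.

For large $K$, the distortion is below $D$, and the bitrate exceeds the stated bound by an arbitrarily small amount at most. Replacing the decoder by the conditional mean can only reduce the distortion. ∎

### D. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Since $A$ is Hurwitz, $\operatorname{Tr}(W_tQ_t)\le c\min(1,t^2)$ for a constant $c=c(A,B)$. For $h\ge1$ this gives $G(h)\le c(4+\log h)$, whatever the value of $\tau$. Also $\mathcal D_{\rm per}(h)\ge\operatorname{Tr}W_h$. Therefore
$$\mathcal D(h)\ge\operatorname{Tr}W_h-\frac{c(4+\log h)}h.$$
The right side does not involve $\tau$ and tends to $\operatorname{Tr}W_\infty>D$. ∎

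*Proof of Theorem 1.* By the definition of $h^*$, we have $\mathcal D(2h^*)>D$. Theorem 2 gives $\mathcal L^*\ge2^{-29}/h^*$, and (4) gives $\mathcal L^*\ge\mathcal L_0$.

If $\mathcal D(h^*)\le D$, the upper bound follows from the first claim of Theorem 3. Otherwise $h^*=\tau$. In that case put $y=\max\{1,\tau\mathcal L_0\}$. Since $\theta$ is concave with $\theta(0)=0$ and $\theta(1)=3$, we have $R(D,\tau)\le\theta(y)\le3y$. The second claim of Theorem 3 gives $\mathcal L^*\le7y/\tau$, which is at most the right side of (7).

The last assertion holds because $h^*\le\max\{\tau,\bar h\}$. ∎

## V. Examples

### A. Scalar source

Let $A=-\alpha$ and $B^2=2\alpha$, so that the stationary variance is one, and suppose $\alpha\tau\le1$. Then $W_t=1-\exp(-2\alpha t)$ and $W_tQ_t=W_t^2/(2\alpha)$. The choice $P=W_h$ is feasible in (5), so $W_h\le\mathcal D_{\rm per}(h)\le W_{3h}$.

Summing over the dyadic scales gives $G\asymp\alpha h^2$ for $\alpha h\le1$ and $G\asymp\log(2\alpha h)/\alpha$ for $\alpha h\ge1$. In both ranges $G\le3hW_h$. Hence
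$$\mathcal D(h)\asymp\min\{1,\alpha h\},\qquad\text{and}\qquad1-\mathcal D(h)\asymp\frac{\log(2\alpha h)}{\alpha h}\quad\text{for }\alpha h\ge1.$$
For small $D$ with $D\ge6\alpha\tau$, we obtain $1/h^*\asymp\alpha/D$. For small $\delta=1-D$, we obtain $1/h^*\asymp\alpha\delta/\log(1/\delta)$. Both estimates are uniform in $\tau$.

The logarithm comes from $G_2$. Without that term, the second estimate would become $\alpha\delta$, which by Theorem 3 overstates the order of the minimum bitrate.

### B. Linear vector source

Let $\alpha\ge8$ be an integer and $n=\alpha^2+1$. Take
$$A=-\operatorname{diag}(\alpha,1,\dots,1),\qquad BB^\top=2\operatorname{diag}(\alpha,\alpha^{-2},\dots,\alpha^{-2}),\qquad\tau=2^{-\alpha},\qquad D=\tfrac32.$$
The source has one fast mode of variance one and $\alpha^2$ slow modes of total variance one. Tracking the fast mode takes many events. Tracking the slow modes takes much information.

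**Proposition 1.** *For this source, four real-valued packets per second meet the target, and $\mathcal L_0(D,\tau)\le10$. However, $\mathcal L^*(D,\tau)\ge2^{-33}\sqrt{n-1}$.*

*Proof.* Exact samples with period $1/4$ leave an average error of at most $1$ in the fast mode and at most $1/4$ in the slow modes. This proves the first claim.

Next let $P=\operatorname{diag}(1/4,\alpha^{-2},\dots,\alpha^{-2})$. The map $\Pi_t$ fixes its slow block and raises its first entry to at most $(1+6\alpha t)/4$. Thus $P$ is feasible in (3), and
$$R(D,\tau)\le\tfrac12\log(1+6\alpha\tau)\le5\alpha\tau\le\theta(10\tau),$$
where we used $\theta(y)\ge y\log(1/y)$. Hence $\mathcal L_0\le10$.

Finally, let $h\ge16/\alpha$ be admissible. Then $m=\alpha+1+\log h\le2\alpha+h$, so $m/(\alpha^2h)\le9/64$. Let $P$ be feasible in (5), let $P'$ be its slow block, and put $\beta=1-\exp(-2h)$. The monotonicity of Schur complements and the concavity of $\ln\det$ give
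$$2m\ge\ln\frac{\det\big((1-\beta)P'+\beta\alpha^{-2}I\big)}{\det P'}\ge-\beta\ln\det(\alpha^2P')\ge\beta\alpha^2(1-\operatorname{Tr}P').$$
For $t\ge h$, the slow block of $\Pi_t(P)$ therefore has trace
$$1-\exp(-2t)(1-\operatorname{Tr}P')\ge1-\frac{2m}{\alpha^2(\exp(2h)-1)}\ge1-\frac9{64}.$$
The fast entry is at least $1-\exp(-32)$.

All eigenvalues of $W_tQ_t$ are at most $t$, and all but one are at most $\alpha^{-2}$. Thus $G\le3h+m\alpha^{-2}\le4h$. It follows that $\mathcal D(h)>3/2$. Hence $h^*<16/\alpha$, and Theorem 1 gives the last claim. ∎

## VI. Discussion and Future Work

Theorem 1 gives the order of the minimum bitrate for the problem of [1] throughout the range (2). It also shows when the DT bound of [1] has the right order, namely when $h^*\mathcal L_0$ is bounded away from zero. By Proposition 1, taking the maximum of that bound and the exact minimum sampling frequency would not suffice.

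The ratio between the two sides of (7) is at most $2^{37}$. We have not optimized this constant, and we claim no numerical gain over (4) at the clock periods simulated in [1]. Most of the loss occurs in Lemmas 6 and 8. Finding sharp constants remains open. We used stability to bound the covariances in Lemma 2 and to restart the codes in Theorem 3, so unstable sources would need a further argument.

## Appendix A. Description of the Timing Code

We prove Lemma 7. Let $f=(dP_{y|x}/dP_y)(y)$ be the likelihood ratio. The Poisson functional representation [16] uses shared randomness to produce an index $\iota\ge1$ from which the decoder generates $y$ with the correct conditional law. By [17, Lemma 3], this index satisfies
$$\mathbb E[\iota\mid x,y]\le1+f.$$

Diagonalize the channel into independent scalar channels. One with signal-to-noise ratio $\sigma$ contributes mean $\frac12\ln(1+\sigma)$ and variance $\sigma/(1+\sigma)\le\ln(1+\sigma)$ to $\ln f$. Hence $\mathbb E\log^2f\le r^2+3r\le(r+3/2)^2$.

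Put $\nu=\iota/(1+f)$, so that $\mathbb E\nu\le1$. We have
$$0\le\log\iota\le1+|\log f|+\max(\log\nu,0),\qquad\max(\log\nu,0)^2\le2\nu.$$
Minkowski's inequality gives $(\mathbb E\log^2\iota)^{1/2}\le r+5/2+\sqrt2\le r+4$.

Now suppose $r\le m$, and put $b=\lceil m/2\rceil$. A one-bit packet in a window of $2^{b-1}$ slots conveys $b$ bits through its position and value. The $N$ slots hold $2^{m-b}\ge b$ such windows.

Let $\iota$ have $j$ digits in base $2^b$. If $j\le2^{m-b}$, send one digit in each of the first $j$ windows. Otherwise send the binary expansion of $\iota$ as a single packet. That packet has at least two bits, so the decoder can tell the cases apart, and it has at most $bj\le j^2$ bits.

In either case the cost is at most $j^2$. Since $j\le1+2(\log\iota)/m$, we get $(\mathbb Ej^2)^{1/2}\le1+2(m+4)/m\le11$. ∎

## Appendix B. Description of the Refinements

We prove Lemma 8 by constructing several refinements. Let $g$ be the largest of their gains.

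**Sign codes.** Let $C$ be a submatrix of $T$, and let $\phi_1,\dots,\phi_j$ be its leading right singular vectors (all of them, if there are fewer than $j$). Suppose the signs of the $\langle\phi_i,\xi\rangle$ reach the decoder by the first slot that indexes a row of $C$. On the rows of $C$ take
$$\check z=\sqrt{2/\pi}\sum_i\operatorname{sgn}\langle\phi_i,\xi\rangle\,C\phi_i,$$
and take $\check z=0$ elsewhere. The signs are independent, and $\mathbb E[\xi\operatorname{sgn}\langle\phi_i,\xi\rangle]=\sqrt{2/\pi}\,\phi_i$. The gain is therefore $(2/\pi)\|C\|_{(j)}^2$.

The corner $T^{(N)}$ equals $H_N$ up to column order. Sending one sign in slot $N$ gives
$$\|H_N\|^2\le\pi g/2.\tag{19}$$

Suppose $m\ge2$, and let $b=\lceil m/2\rceil$ and $d=2^b\le N$. As in Appendix A, two one-bit packets in $d$ slots convey $m$ signs. Split $T^{(N)}$ into three parts.

- The rows $u\ge N+d$. Their signs can be sent in slots $N,\dots,N+d-1$.
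- The rows $u<N+d$ and columns $v\le N-d$. Their signs can be sent in slots $N-d+1,\dots,N$.
- The remainder, which is $H_d$ up to column order.

Since $G_2\ge(m-b)\|H_d\|^2$ and $m-b\ge m/3$, we have $\|H_d\|_{(m)}^2\le m\|H_d\|^2\le3G_2$. Subadditivity gives
$$G_1\le\pi g+3G_2.\tag{20}$$
This also holds for $m=1$, where $G_1=G_2$.

**Nested triggers.** Put $l_i=s_{i+1}$ for $i<J$ and $l_J=0$. Define
$$C_i=[\Gamma_{l_i+p+q}]_{0\le p,q<s_i},\qquad\kappa_i=\|C_i\|.$$
Split the rows of $H_{s_i}$ at $l_i$, and then split the columns of the upper part at $l_i$. This leaves $H_{l_i}$, which is empty if $l_i=0$, and two submatrices of $C_i$. Thus $\|H_{s_i}\|^2\le\|H_{l_i}\|^2+2\kappa_i^2$. Iterating gives $\|H_{s_i}\|^2\le2\sum_{j=i}^J\kappa_j^2$. By (8) and (19),
$$G_2\le15\|H_N\|^2+4\sum_{i=4}^J2^i\kappa_i^2\le24g+4\sum_{i=4}^J2^i\kappa_i^2.\tag{21}$$

We show that a single one-bit packet earns a fixed fraction of all the terms of one parity in the last sum. Use either the even or the odd *levels* $i$ in $\{4,\dots,J\}$, and assume this set is nonempty.

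A *cell* of level $i$ is an interval of $4s_i$ slots. Its first $s_i$ slots form its *input window*. If this window ends at slot $t$, the *gap* of the cell is $t+1,\dots,t+l_i$, and its *output window* is $t+l_i,\dots,t+l_i+s_i-1$. The submatrix of $T$ from the input window to the output window is $C_i$, up to column order.

Put $n_i=s_{i-1}/(4s_i)=2^{2^{i-1}-2}$. For the smallest level $i$ in use, divide the slots $N,\dots,N+s_{i-1}-1$ into $n_i$ cells. Whenever $i+2\le J$, divide the gap of each level-$i$ cell into $n_{i+2}$ cells of level $i+2$. All input windows are disjoint. All output windows are also disjoint, because no output window contains the last slot of its own cell.

For each cell $c$, let $\phi_c$ be a leading right singular vector of its submatrix, supported on its input window. Let $\epsilon_c$ be a shared uniform sign, independent across cells. The scores $\zeta_c=\epsilon_c\langle\phi_c,\xi\rangle$ are independent standard Gaussians.

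The encoder scans the $n_i$ cells of the first level in order. It accepts the first one whose score exceeds $y_i=\sqrt{\ln(n_i/4)}$. If none of the first $n_i-1$ does, it accepts the last. It then repeats the procedure inside the gap of the accepted cell.

At the final level, it sends one bit at the end of the accepted input window. The time of this bit identifies all accepted cells, and none of their output windows starts earlier. The code is therefore causal.

We next bound the mean $\mu_i$ of the accepted score at level $i$. A standard Gaussian exceeds $y\ge0$ with probability $p\ge\exp(-y^2)/4$. Indeed, comparing a square with its circumscribed disc gives $(1-2p)^2\le1-\exp(-y^2)$. So one of the first $n_i-1$ scores exceeds $y_i$ with probability at least $1-(1-1/n_i)^{n_i-1}\ge1/2$. The last score is independent of these and has mean zero. Hence $\mu_i\ge y_i/2$, and for $i\ge4$,
$$\mu_i^2\ge\frac{(2^{i-1}-4)\ln2}4\ge\frac{2^i}{24}.$$

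On the output window of each accepted cell $c$ of level $i$, let $\check z$ agree with $\mu_i\epsilon_cT\phi_c$. Let $\check z=0$ elsewhere. Then $\mathbb E|\check z|^2=\sum_i\mu_i^2\kappa_i^2$, where the sum runs over the levels in use.

Write $\xi=\sum_c\epsilon_c\zeta_c\phi_c+\xi^\perp$. The signs, the scores and $\xi^\perp$ are mutually independent, and acceptance depends only on the scores. Therefore
$$\mathbb E\big[\xi\,\epsilon_c\mathbf 1_{\{c\text{ accepted}\}}\big]=\phi_c\,\mathbb E\big[\zeta_c\mathbf 1_{\{c\text{ accepted}\}}\big].$$
Summing over cells gives $\mathbb E\langle T\xi,\check z\rangle=\sum_i\mu_i^2\kappa_i^2$. The gain is thus $\sum_i\mu_i^2\kappa_i^2$.

The two parities together give $\sum_{i=4}^J2^i\kappa_i^2\le48g$. By (21), $G_2\le216g$. By (20), $G\le\pi g+4G_2\le868g$. ∎
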